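# A short convergence proof for a parallel splitting augmented Lagrangian method by shifting the multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu proposed a parallel splitting augmented Lagrangian method with back substitution for linearly constrained convex programs with $m$ separable blocks. When a saddle point exists and each constraint block has full column rank, the method converges for every regularization parameter $\tau>(m-4)/4$ and step size $\nu\in(0,1)$, with ergodic and point-wise $O(1/t)$ rates. We give a simpler, self-contained proof of these results under the same assumptions. After the multiplier is shifted by half a dual step, expanding one square shows that the method is an unsplit proximal method of multipliers with relaxation factor $2\nu$. Its penalty parameter is positive because $\tau>(m-4)/4$. The convergence proof therefore needs no prediction matrix, correction matrix or matrix inequality. We recover the original ergodic bound exactly, and obtain the point-wise bound with the explicit constant $\nu/(1-\nu)$.

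**Keywords:** augmented Lagrangian method, separable convex programming, parallel splitting, proximal method of multipliers, convergence rate

## 1 Introduction

Splitting versions of the augmented Lagrangian method (ALM) [13, 15] are designed for problems of the form

$$
\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ r(x):=\sum_{i=1}^mA_ix_i-b=0,\ \ x\in\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_m\Big\}. \tag{1.1}
$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i\subseteq\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. The Lagrange function is

$$
L(x,\lambda)=\theta(x)-\lambda^Tr(x),\qquad w=(x,\lambda)\in\Omega:=\mathcal X\times\mathbb R^l. \tag{1.2}
$$

### 1.1 The parallel splitting method

The method PSALMM of Xu [17] (see also [18]) updates a vector $v^k=(u_1^k,\dots,u_m^k,\lambda^k)\in(\mathbb R^l)^{m+1}$, where $u_i^k$ is the quantity denoted by $A_ix_i^k$ in [17]. Let $r^k=\sum_iu_i^k-b$. The prediction step computes, for $i=1,\dots,m$ in parallel,

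$$
\tilde x_i^k=\arg\min_{x_i\in\mathcal X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\|A_ix_i-u_i^k+r^k\|_2^2+\frac{\tau\beta}2\|A_ix_i-u_i^k\|_2^2\Big\}. \tag{1.3}
$$

The predictor is $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$, where $\tilde\lambda^k=\lambda^k-\beta r^k$. With $\tilde r^k=r(\tilde x^k)$, the correction step, or back substitution, is

$$
u_i^{k+1}=u_i^k-\nu\Big\{2(u_i^k-A_i\tilde x_i^k)+\frac{\tilde r^k}{1+\tau}\Big\},\qquad
\lambda^{k+1}=\lambda^k-\nu\beta(r^k+\tilde r^k). \tag{1.4}
$$

Theorems 4.1–4.3 of [17] give global convergence and two $O(1/t)$ rates for this scheme, under the assumptions recalled in Sec. 2.2.

### 1.2 A brief review of proofs based on prediction and correction

The proof in [17] describes (1.3) by a variational inequality with a nonsymmetric block matrix $Q$, and (1.4) by a second block matrix $M$. It relies on the facts that $D=Q^T+Q$ is positive definite and that $M=Q^{-T}D$. Distances are then measured in the norm of $H=QD^{-1}Q^T$, and progress in the norm of $D$.

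The shortest earlier route that we know is the framework of He and Yuan [12], which contains this construction. It reduces the contraction property to the conditions $H\succ0$, $HM=Q$ and $Q^T+Q-M^THM\succ0$. For a given method, one still has to derive $Q$ and $M$ and verify these conditions. Related treatments are [1, 19], and [7] applies the framework to another parallel splitting of ALM.

### 1.3 A brief review of proofs based on proximal interpretations

Another approach is to recognize a splitting scheme as a proximal point algorithm, or as Rockafellar's proximal method of multipliers [16]. Examples are the customized methods of [5], the proximal Jacobian ALM of [9], and the interpretations of the Chen–Teboulle method by Becker [2] and Ma [14]. Ma's argument, which adds up the parallel subproblems and regroups their quadratic terms, is the closest to ours. Factoring a semidefinite proximal term and iterating in the range of the factor is also a known idea [3].

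If one regroups (1.3) while keeping the penalty $\beta$ and the multiplier $\lambda^k$, the proximal term is

$$
\frac\beta2\Big\{(1+\tau)\sum_i\|a_i\|_2^2-\Big\|\sum_ia_i\Big\|_2^2\Big\},\qquad a_i=A_ix_i-u_i^k.
$$

This form is positive semidefinite in $(a_1,\dots,a_m)$ only for $\tau\ge m-1$. Without a correction step, the Jacobian ALM can diverge [6], and an analysis allowing indefinite proximal terms reaches $\tau>3m/4-1$ [8].

### 1.4 Contributions and outline of the paper

We change both the multiplier and the penalty, to

$$
\mu^k=\lambda^k-\frac\beta2r^k\qquad\text{and}\qquad\rho=\beta\Big(1-\frac m{4(1+\tau)}\Big).
$$

The proximal term then becomes a sum of squares for all $\tau>(m-4)/4$, and the back substitution becomes a relaxation with the scalar factor $2\nu$. This reduction is our contribution. It replaces the matrix conditions of Sec. 1.2 by $\rho>0$, and the two matrix norms by one weighted Euclidean norm.

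What remains is the classical argument for relaxed proximal point methods [4, 5], together with the rate arguments of He and Yuan [10, 11]. We write these out in full, so no convergence result is quoted. A block matrix product is used once, only to express the rates in the norm of [17].

Sec. 2 fixes the notation and assumptions. Sec. 3 proves the reduction, Sec. 4 derives the three theorems, and Sec. 5 concludes.

## 2 Preliminaries

### 2.1 Optimality conditions

For $w'=(x',\lambda')$ and $w=(x,\lambda)$ in $\Omega$, define the gap

$$
G(w',w):=L(x',\lambda)-L(x,\lambda')=\theta(x')-\theta(x)+(w'-w)^TF(w), \tag{2.1}
$$

where $F(w)=(-A_1^T\lambda,\dots,-A_m^T\lambda,\,r(x))$. The function $G$ is continuous, antisymmetric, and convex in $w'$. The set of saddle points of $L$ is

$$
\Omega^*=\{w^*\in\Omega\mid G(w^*,w)\le0\ \text{ for all }w\in\Omega\}.
$$

Since $\lambda$ ranges over $\mathbb R^l$, every saddle point satisfies $r(x^*)=0$.

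If $\varphi$ is differentiable and $\tilde x$ minimizes $\theta+\varphi$ over $\mathcal X$, then

$$
\theta(x)-\theta(\tilde x)+(x-\tilde x)^T\nabla\varphi(\tilde x)\ge0,\qquad\forall x\in\mathcal X. \tag{2.2}
$$

To see this, compare $\tilde x$ with $\tilde x+s(x-\tilde x)$, use the convexity of $\theta$, divide by $s$ and let $s\downarrow0$.

### 2.2 Basic assumptions

All lemmas and theorems below are stated under the assumptions of [17]:

$$
\Omega^*\ne\emptyset,\quad\text{each }A_i\text{ has full column rank},\quad\beta>0,\quad\tau>\frac{m-4}4,\quad\nu\in(0,1). \tag{2.3}
$$

The starting point $v^0$ is arbitrary. By (2.3),

$$
\sigma:=(1+\tau)\beta>0\qquad\text{and}\qquad\rho=\beta-\frac{m\beta^2}{4\sigma}>0.
$$

The subproblems (1.3) are strongly convex, so they have unique solutions. We equip $(\mathbb R^l)^{m+1}$ with the inner product

$$
\big\langle(u,\mu),(u',\mu')\big\rangle=\sigma\sum_{i=1}^mu_i^Tu_i'+\frac1\rho\,\mu^T\mu',
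$$

and write $\|\cdot\|$ for its norm.

Let $Pw=(A_1x_1,\dots,A_mx_m,\lambda)$ and $\mathcal V^*=P\Omega^*$. Step (1.4) may move $u_i^k$ out of the range of $A_i$. We therefore define $w^k=(x^k,\lambda^k)$ by $x_i^k=(A_i^TA_i)^{-1}A_i^Tu_i^k$. This is the solution of $A_ix_i=u_i^k$ whenever one exists.

## 3 The algorithm in shifted variables

Define the affine maps

$$
S(u,\lambda)=\Big(u,\ \lambda-\frac\beta2\Big(\sum_iu_i-b\Big)\Big),\qquad B_i(x)=A_ix_i-\frac\beta{2\sigma}r(x),
$$

and $B(w)=(B_1(x),\dots,B_m(x),\lambda)$. The shift $S$ is invertible, and $B(w)=S(Pw)=Pw$ whenever $r(x)=0$. Summing over $i$ gives

$$
\frac\beta2\Big(\sum_iB_i(x)-b\Big)=\Big(\rho-\frac\beta2\Big)r(x). \tag{3.1}
$$

We work with

$$
z^k=S(v^k)=(u^k,\mu^k),\qquad\hat\mu^k=\mu^k-\rho\tilde r^k,\qquad\hat w^k=(\tilde x^k,\hat\mu^k),\qquad\hat z^k=B(\hat w^k),
$$

and put $d^k=z^k-\hat z^k$. The last block of $d^k$ is $\rho\tilde r^k$.

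### 3.1 The parallel step is an unsplit proximal ALM step

**Lemma 3.1** *The point $\tilde x^k$ minimizes*

$$
L(x,\mu^k)+\frac\rho2\|r(x)\|_2^2+\frac\sigma2\sum_i\|B_i(x)-u_i^k\|_2^2 \tag{3.2}
$$

*over $\mathcal X$. Consequently,*

$$
G(\hat w^k,w)\le\langle d^k,\hat z^k-B(w)\rangle,\qquad\forall w\in\Omega. \tag{3.3}
$$

**Proof** Expand the square, using $\sum_i(A_ix_i-u_i^k)=r(x)-r^k$ and the definition of $\rho$:

$$
\sigma\sum_i\|B_i(x)-u_i^k\|_2^2=\sigma\sum_i\|A_ix_i-u_i^k\|_2^2+\beta(r^k)^Tr(x)-\rho\|r(x)\|_2^2.
$$

Since $\mu^k-\frac\beta2r^k=\tilde\lambda^k$, the function (3.2) equals $L(x,\tilde\lambda^k)+\frac\sigma2\sum_i\|A_ix_i-u_i^k\|_2^2$. Up to a constant, this is the sum of the objectives in (1.3), which proves the first assertion.

The maps $r$ and $B_i$ are affine, so the optimality condition (2.2) for (3.2) reads

$$
L(\tilde x^k,\hat\mu^k)-L(x,\hat\mu^k)\le\sigma\sum_i\big(u_i^k-B_i(\tilde x^k)\big)^T\big(B_i(\tilde x^k)-B_i(x)\big).
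$$

Adding $L(\tilde x^k,\lambda)-L(\tilde x^k,\hat\mu^k)=(\tilde r^k)^T(\hat\mu^k-\lambda)$ gives (3.3). $\square$

### 3.2 The back substitution is a scalar relaxation

**Lemma 3.2** *For every $k\ge0$,*

$$
z^{k+1}=(1-2\nu)z^k+2\nu\hat z^k=z^k-2\nu d^k. \tag{3.4}
$$

**Proof** Step (1.4) can be written as

$$
v^{k+1}=(1-2\nu)v^k+2\nu\Big(B_1(\tilde x^k),\dots,B_m(\tilde x^k),\ \mu^k-\frac\beta2\tilde r^k\Big).
$$

By (3.1), $S$ maps the last vector in parentheses to $\hat z^k$. Apply the affine map $S$ to both sides. $\square$

## 4 Convergence

The proofs combine (3.3) and (3.4) with the expansion

$$
\|a\|^2-\|a-2\nu e\|^2=4\nu\langle e,a-e\rangle+4\nu(1-\nu)\|e\|^2. \tag{4.1}
$$

For any $z$, the choice $a=z^k-z$ and $e=d^k$ gives

$$
\|z^k-z\|^2-\|z^{k+1}-z\|^2=4\nu\langle d^k,\hat z^k-z\rangle+4\nu(1-\nu)\|d^k\|^2. \tag{4.2}
$$

### 4.1 Global convergence

**Theorem 4.1** *Under (2.3), there is $w^\infty\in\Omega^*$ such that the iterates of (1.3)–(1.4) satisfy*

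$$
v^k\to Pw^\infty\in\mathcal V^*,\qquad w^k\to w^\infty,\qquad\tilde w^k\to w^\infty.
$$

**Proof** For $w^*\in\Omega^*$ we have $G(\hat w^k,w^*)\ge0$. Hence (3.3) and (4.2) yield

$$
\|z^{k+1}-B(w^*)\|^2\le\|z^k-B(w^*)\|^2-4\nu(1-\nu)\|d^k\|^2. \tag{4.3}
$$

Thus $\{z^k\}$ is bounded and $d^k\to0$. The last block of $d^k$ gives $\tilde r^k\to0$, and the other blocks then give $u_i^k-A_i\tilde x_i^k\to0$. Since each $A_i$ has full column rank, $\{\hat w^k\}$ is bounded, and a subsequence converges to some $w^\infty\in\Omega$. Passing to the limit in (3.3) shows that $G(w^\infty,w)\le0$ for all $w\in\Omega$. Hence $w^\infty\in\Omega^*$.

Along this subsequence, $z^k=B(\hat w^k)+d^k$ tends to $B(w^\infty)$. By (4.3) with $w^*=w^\infty$, so does the whole sequence. Since $B(w^\infty)=S(Pw^\infty)$, we obtain $v^k\to Pw^\infty$. It follows that $r^k\to0$ and $\tilde\lambda^k\to\lambda^\infty$. Finally, both $u_i^k$ and $A_i\tilde x_i^k$ tend to $A_ix_i^\infty$, so both $x_i^k$ and $\tilde x_i^k$ tend to $x_i^\infty$. $\square$

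### 4.2 Convergence rate

The rates in [17] are expressed through $\|v\|_H^2=v^THv$, where

$$
H=Q(Q^T+Q)^{-1}Q^T,\qquad Q=\begin{pmatrix}\sigma I&0\\-E&\frac1\beta I\end{pmatrix},\qquad E=(I_l,\dots,I_l).
$$

This norm is related to ours by

$$
\|S(v)-S(v')\|^2=2\|v-v'\|_H^2. \tag{4.4}
$$

Indeed, let $C$ be the linear part of $S$. Since $EE^T=mI$,

$$
C(Q^{-1}+Q^{-T})C^T=
\begin{pmatrix}I&0\\-\frac\beta2E&I\end{pmatrix}
\begin{pmatrix}\frac2\sigma I&\frac\beta\sigma E^T\\\frac\beta\sigma E&2\beta I\end{pmatrix}
\begin{pmatrix}I&-\frac\beta2E^T\\0&I\end{pmatrix}
=\begin{pmatrix}\frac2\sigma I&0\\0&2\rho I\end{pmatrix}.
$$

As $Q^{-1}+Q^{-T}=Q^{-T}(Q^T+Q)Q^{-1}$, the matrix $H$ is well defined and $2H=C^T\operatorname{diag}(\sigma I,\rho^{-1}I)\,C$. This is (4.4).

#### 4.2.1 The ergodic $O(1/t)$ rate

**Theorem 4.2** *Assume (2.3), and let $\bar w_t=(\bar x_t,\bar\lambda_t)=\frac1{t+1}\sum_{k=0}^t\tilde w^k$ for an integer $t\ge0$. Then $\bar w_t\in\Omega$ and*

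$$
\theta(\bar x_t)-\theta(x)+(\bar w_t-w)^TF(w)\le\frac{\|Pw-v^0\|_H^2}{2\nu(t+1)},\qquad\forall w\in\Omega.
$$

**Proof** Fix $w\in\Omega$ and put $z=S(Pw)$. Then

$$
B(w)-z=\frac\beta2\Big(-\frac{r(x)}\sigma,\dots,-\frac{r(x)}\sigma,\ r(x)\Big).
$$

Using (3.1), and then $\rho\tilde r^k-\frac\beta2r^k=\tilde\lambda^k-\hat\mu^k$, we find

$$
\begin{aligned}
\langle d^k,B(w)-z\rangle&=\frac\beta2\Big(\tilde r^k+\sum_iB_i(\tilde x^k)-\sum_iu_i^k\Big)^Tr(x)\\
&=\Big(\rho\tilde r^k-\frac\beta2r^k\Big)^Tr(x)=G(\tilde w^k,w)-G(\hat w^k,w).
\end{aligned}
$$

Together with (3.3) and (4.2), this gives

$$
4\nu\,G(\tilde w^k,w)\le4\nu\langle d^k,\hat z^k-z\rangle\le\|z^k-z\|^2-\|z^{k+1}-z\|^2.
$$

Sum over $k=0,\dots,t$. By the convexity of $\Omega$ and of $G(\cdot,w)$, we have $\bar w_t\in\Omega$ and $4\nu(t+1)G(\bar w_t,w)\le\|z^0-z\|^2$. Now use (2.1) and (4.4). $\square$

#### 4.2.2 The point-wise $O(1/t)$ rate

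**Theorem 4.3** *Under (2.3), for every integer $t\ge0$ and every $v^*\in\mathcal V^*$,*

$$
\|v^t-v^{t+1}\|_H^2\le\frac\nu{1-\nu}\cdot\frac{\|v^0-v^*\|_H^2}{t+1}.
$$

**Proof** Add (3.3) at step $k$ with $w=\hat w^{k+1}$ to (3.3) at step $k+1$ with $w=\hat w^k$. Since $G$ is antisymmetric,

$$
\langle d^k-d^{k+1},\hat z^k-\hat z^{k+1}\rangle\ge0.
$$

In (4.1), take $a=z^k-z^{k+1}$ and $e=d^k-d^{k+1}$. Then $a-e=\hat z^k-\hat z^{k+1}$ and $a-2\nu e=z^{k+1}-z^{k+2}$, so $\|z^k-z^{k+1}\|$ is nonincreasing in $k$.

Write $v^*=Pw^*$ with $w^*\in\Omega^*$, so that $B(w^*)=S(v^*)$. Summing (4.3) and using $2\nu d^k=z^k-z^{k+1}$, we obtain

$$
(t+1)\|z^t-z^{t+1}\|^2\le\sum_{k=0}^t\|z^k-z^{k+1}\|^2\le\frac\nu{1-\nu}\|z^0-S(v^*)\|^2.
$$

The assertion follows from (4.4). $\square$

## 5 Conclusions

In the variables $(u^k,\mu^k)$, PSALMM is a proximal method of multipliers with penalty $\rho$, followed by relaxation with factor $2\nu$. The conditions on $\tau$ and $\nu$ in (2.3) are the usual requirements that the penalty be positive and that the relaxation factor lie in $(0,2)$. Global convergence and both rates then follow from Lemmas 3.1 and 3.2 by standard arguments.

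The reduction also explains why the bound on $\tau$ must be strict. At $\tau=(m-4)/4$, the proof of Lemma 3.2 remains valid with $\rho=0$, so $\mu^k=\mu^0$ for all $k$. The iterates can then converge to a point of $\mathcal V^*$ only if $\mu^0$ is already an optimal multiplier.
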